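# When many centers can fail: The price of the nearest backup

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $p$-next center problem a customer learns that a center has failed only on reaching it. This paper determines, up to constant factors, the approximability of the problem in general metrics when $r$ centers may fail and customers always move to the nearest center not yet tried. Centers occupy distinct sites. If exactly $p$ are opened, the factor $r+4$ is achievable, and every factor below $r/2$ is NP-hard for each fixed $r\ge3$. For the median objective the threshold is $\Theta(2^r)$. If at most $p$ centers are opened and $r$ is part of the input, the threshold is $\Theta(\log r)$ for both objectives.

When exactly $p$ centers are opened and each fails independently with the same probability $q$, the median problem has a phase transition. Its threshold is $\Theta(1/(1-2q))$ for $q<1/2$. On $n$ sites, it is NP-hard to approximate within $n^{1-\varepsilon}$ for $q=1/2$, and within $2^{n^{1-\varepsilon}}$ for $q>1/2$. All these problems admit an absolute constant factor if the planner may prescribe the customers' routes.

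**Keywords:** Discrete Location, $p$-next center, Approximation algorithms, Nearest neighbor rule.

## 1 Introduction: From one failure to many

The $p$-next center problem ($p$NCP) was introduced by Albareda-Sambola, Hinojosa, Marín and Puerto [1] to locate emergency services that a disaster may disable. A customer travels to the closest center and, if it is out of service, continues to the center closest to that one. The longest such trip is to be minimized. In [1] the problem is proved NP-hard and solved by integer programming. Later work has concentrated on heuristics, starting with [20]; a recent review can be found in [10].

The model assumes that the second center works, although a large disaster may disable many centers at once. We drop this assumption and keep the customer's behavior: after each failure she moves to the nearest center that she has not tried. We call this the *nearest-backup rule*, and we ask how well a planner can locate centers for customers who follow it.

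Related models differ in what the customers know. If failures are announced, a customer's cost depends only on her distances to the open centers. Constant factors are then known for center objectives [8, 18] and median objectives [14, 19, 23], including the median with a common failure probability [6]. If failures are not announced, the customer must search. Models of this kind are studied by Berman, Krass and Menezes [5], and in [2, 24], through structural properties, formulations and heuristics. We know of no earlier approximation thresholds for the nearest-backup rule with many failures.

The guarantees for announced failures do not carry over, because an additional center can now harm a customer by drawing her away from all the others. Table 1 shows the consequences in general metrics. An entry $\Theta(\cdot)$ stands for a polynomial-time algorithm together with an NP-hardness bound of the same order. The logarithmic lower bounds take $r$ as part of the input, whereas the others hold for fixed $r$ or $q$. Some of the median algorithms are randomized, with guarantees in expectation.

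| Failures | Objective | Nearest backup, exactly $p$ | Nearest backup, at most $p$ | Planned routes |
|---|---|---|---|---|
| any $r$ | center | $\Theta(r)$ | $\Theta(\log r)$ | $O(1)$ |
| any $r$ | median | $\Theta(2^r)$ | $\Theta(\log r)$ | $O(1)$ |
| independent, $q<1/2$ | median | $\Theta(1/(1-2q))$ | – | $O(1)$ |
| independent, $q=1/2$ | median | hard within $n^{1-\varepsilon}$ | – | $O(1)$ |
| independent, $q>1/2$ | median | hard within $2^{n^{1-\varepsilon}}$ | – | $O(1)$ |

Table 1: Summary of results. With independent failures, exactly $p$ centers are always opened.

Two contrasts stand out. The freedom to leave centers unopened reduces the threshold from linear or exponential to logarithmic. Prescribing the routes makes it constant, even though failures remain unannounced. Extra resources cannot replace such guidance: every constant factor remains NP-hard for an algorithm that may open any number of centers and needs to withstand only a fixed fraction of the $r$ failures.

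The logarithm comes from the nearest neighbor heuristic for the traveling salesman problem, whose ratio on $m$ cities is $\Theta(\log m)$ [15, 16, 22]. Those results concern a given set of cities. Here the planner chooses the set and can thereby steer the walk, so a lower bound must defeat every choice.

Section 2 states the problem and collects the tools. Section 3 treats at most $p$ centers. Sections 4 and 5 treat exactly $p$ centers, with the center and the median objective. Section 6 deals with planned routes under independent failures, and Section 7 concludes.

## 2 Problem definition, notation and tools

Let $A$ be a set of $n$ sites with a rational metric $d$. Let $1\le r<p\le n$, and write $m=r+1$. Given a set $Q\subseteq A$ of at least $m$ centers, a *route* for the customer at $i\in A$ is an ordering $c_1,c_2,\dots$ of $Q$. Put $c_0=i$, $\ell_t=d(c_{t-1},c_t)$ and $L_i(t)=\ell_1+\dots+\ell_t$. For a rational $q\in(0,1]$, the cost of the route is

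$$C_i=\sum_{t=1}^{m}q^{t-1}\ell_t=(1-q)\sum_{t=1}^{m-1}q^{t-1}L_i(t)+q^{m-1}L_i(m).\tag{1}$$

For $q=1$ this is the worst-case travel distance under *$r$ failures*. For $q<1$ and $r=p-1$ it is the expected travel distance under *independent failures*, where the customer stops at the first working center or after trying them all.

A route is *greedy* if every $c_t$ is a site of $Q\setminus\{c_1,\dots,c_{t-1}\}$ closest to $c_{t-1}$. A *greedy ordering* of a set is defined in the same way, with an arbitrary first element. Routes are greedy unless they are called *planned*, in which case they are chosen together with $Q$. All results hold however ties are broken.

The *center* objective is $\max_{i\in A}C_i$. The *median* objective is $\sum_iw_iC_i$, for given nonnegative integer demands $w_i$. The original $p$NCP is the center problem with $|Q|=p$ and $r=q=1$.

We denote by $\delta_t(i,Q)$ the $t$-th smallest distance from $i$ to a site of $Q$, with $\delta_0=0$, and we put

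$$\Gamma_r=\sum_{t=0}^{r}(2q)^t,\qquad \Gamma_{-1}=0.$$

**Example 2.1** *On the real line, place a customer at $0$ and $m$ centers just to the left of $-1$. Her cost is close to $1$. If centers are added at $1,3,7,\dots,2^m-1$, she visits these instead, and her cost becomes $\Gamma_r$.*

We use the following published results.

- **(R1)** In polynomial time one can find a tree on a prescribed number of sites, optionally containing a given site, whose weight is at most twice the minimum [12].
- **(R2)** For $\omega_1\ge\dots\ge\omega_k\ge0$, minimizing $\sum_iw_i\sum_t\omega_t\delta_t(i,S)$ over the sets $S$ of $k$ sites has a polynomial-time 93-approximation [6, Theorem 9 and Corollary 11]. We use this guarantee in expectation.
- **(R3)** For some $\varepsilon_0\in(0,1)$, it is NP-hard to distinguish Hamiltonian graphs on $N$ vertices from graphs whose vertices cannot be covered by fewer than $\varepsilon_0N$ disjoint paths. This is the reduction of [21] combined with [3]; see [17].
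- **(R4)** Consider formulas with three distinct variables per clause and five occurrences per variable. For some $\varepsilon_1>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_1$ of the clauses [9].

The first lemma is a form of the bound in [22].

**Lemma 2.1** *If $k$ sites are spanned by a tree of weight $\tau$, every greedy ordering of them has length at most $2\tau\ln k$.*

**Proof:** Let the $j$-th longest step have length $\ell$. The origins of the $j$ longest steps and the last site are $j+1$ sites at mutual distance at least $\ell$. Shortcutting the doubled tree gives a tour through them, so $(j+1)\ell\le2\tau$. Sum over $j=1,\dots,k-1$. Q.E.D.

The second lemma lets us prescribe how ties are resolved.

**Lemma 2.2** *Let $D$ be an integer pseudometric. Give each unordered pair a rank $\kappa\in[0,K)$, and let $0<\eta\le1$. Then*

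$$d(x,y)=D(x,y)+\eta\,(1+\kappa(x,y)/K)\qquad(x\ne y)$$

*defines a metric that compares pairs first by $D$ and then by rank.*

**Proof:** The added term lies in $[\eta,2\eta)$. It therefore satisfies the triangle inequality and varies by less than $1$. Q.E.D.

## 3 At most $p$ centers: A logarithmic threshold

In this section $q=1$ and $m\le|Q|\le p$.

### 3.1 An algorithm based on separated trees

The algorithm opens groups of $m$ centers so far apart that no customer leaves the group she enters. It starts from a failure-free solution with $\lfloor p/m\rfloor$ centers, as is done for announced failures in [19].

**Theorem 3.1** *For the center and the median objective with $r$ failures, one can find in polynomial time at most $p$ centers whose value with greedy routes is $O(\log(r+1))$ times the optimum with planned routes. With suitable planned routes, the same centers achieve a constant factor.*

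**Proof:** Let $f$ be the objective, viewed as a function of the vector of costs. Let $L=(L_i)$ be the costs in an optimal planned solution.

Scan the sites by nondecreasing $L_i$, and select $i$ if its first $m$ centers are disjoint from those of every site selected before. At most $\lfloor p/m\rfloor$ sites are selected, and each $i$ is within $2L_i$ of one of them. Hence an $\alpha$-approximation for the ordinary center or median problem gives a set $S$ with

$$|S|\le\lfloor p/m\rfloor,\qquad f(a)\le2\alpha f(L),\qquad\text{where }a_i=d(i,S).$$

Here $\alpha$ is a constant [4, 13].

For each $s\in S$, use (R1) to find a tree $T_s$ on $m$ sites containing $s$, and let $\tau_s$ be its weight. Following the optimal route of any customer $i$ shows that $\tau_s\le2(d(s,i)+L_i)$.

Scan $S$ by nondecreasing $\tau_s$, and keep $s$ if $d(s,u)>3\tau_s$ for all $u$ kept before. Open the sites of the kept trees. Any two kept trees satisfy

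$$d(T_s,T_u)>\max\{\tau_s,\tau_u\}.\tag{2}$$

Thus the first $m$ centers of a greedy route are exactly the sites of one tree.

Fix $i$, and let $s\in S$ be closest to $i$. Some kept $u$, possibly $s$ itself, has $d(s,u)\le3\tau_s$ and $\tau_u\le\tau_s$. The first leg of $i$ is therefore at most

$$b=a_i+3\tau_s\le7a_i+6L_i.$$

The tree she enters is either $T_u$ or lies within $2b$ of it. By (2), its weight is at most $2b$ in both cases. Lemma 2.1 gives $C_i\le b(1+4\ln m)$, so the value of the solution is at most

$$(14\alpha+6)(1+4\ln m)f(L).$$

A planned route that goes to $u$ and around $T_u$ costs at most $a_i+5\tau_s\le11a_i+10L_i$. This gives the factor $22\alpha+10$. Q.E.D.

Planned routes can ignore additional centers, so the constant factor also holds with exactly $p$ centers.

### 3.2 A matching lower bound

**Theorem 3.2** *Given a metric, $r$ and $R$, call the instance good if some set of exactly $r+1$ centers gives every customer a cost of at most $R$.*

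*(i) For some constant $c>0$, it is NP-hard to distinguish good instances from those in which every set of at least $r+1$ centers gives every customer a cost of at least $cR\log r$.*

*(ii) Fix $\lambda\in(0,1]$ and $\rho\ge1$, and put $m'=\lceil\lambda(r+1)\rceil$. It is NP-hard to distinguish good instances from those in which, for every set of at least $m'$ centers, every customer has $L_i(m')\ge\rho R$.*

The proof uses a gadget that is cheap to traverse from one entrance and expensive from another. The expensive entrance will be taken whenever the walk gets stuck in a given graph.

A *ladder* of order $k$ has two *cells* at each of the positions $1,\dots,2^k-1$. Distinct cells at positions $x,y$ are at distance $D=\max\{1,|x-y|\}$. Listing the cells by position gives a greedy ordering of length less than $2^{k+1}$, the *short order*. The next lemma adapts the recursion of [15, 16].

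**Lemma 3.1** *The cells also have a greedy ordering of length at least $k2^{k-1}$, the long order.*

**Proof:** Suppose that the walk is at position $x$ and that all cells strictly between $x$ and $x+2^j$ are unvisited. We claim that it can visit exactly these cells by greedy steps of total length $(j+1)2^{j-1}$, ending at position $x+2^{j-1}$.

For $j=1$, take two unit steps. To pass from $j$ to $j+1$, apply the claim at $x$, move to a cell at $x+2^j$, apply the claim there, and return to the other cell at $x+2^j$. Both additional steps have length $2^{j-1}$, and all closer cells have been visited when they are taken. The total is $2(j+1)2^{j-1}+2^j=(j+2)2^j$.

Now take $x=0$ and $j=k$, and discard the first unit step. Q.E.D.

Let $G$ be a graph on $N$ vertices as in (R3). We may assume that $N$ exceeds any given constant, and we take $k\le N$. The *base space* has one node for each vertex and each edge of $G$, called *graph nodes*, and $N$ ladders of order $k$. Each cell consists of four nodes $a,a',b,b'$. The *long entrance* of a ladder is node $a$ of the first cell of its long order. The *short entrance* is node $b$ of the first cell of its short order.

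Extend $D$ by setting $D=0$ inside a cell, and $D=2^k$ between distinct nodes that do not share a ladder. Let $d_0$ be the metric of Lemma 2.2 with $\eta=1$, $K=7$ and the following ranks.

- *Inside a cell.* The pairs $ab$ and $a'b'$ have rank 1, $aa'$ and $bb'$ have rank 2, and the other two have rank 3.
- *Different cells of a ladder.* Rank 1 is given to $a'$ with the next $a$ in the long order, and to $b'$ with the next $b$ in the short order. Other pairs have rank 2.
- *Two graph nodes.* A vertex and an incident edge have rank 1. Other pairs have rank 6.
- *A graph node and a ladder node.* The rank is 2 if the latter is a long entrance, and 3 otherwise.
- *Different ladders.* The rank is 6 minus the number of short entrances in the pair.

All nodes except the edge nodes are called *essential*. Their number $B$ satisfies $N2^k\le B\le8N2^k$. Distinct nodes satisfy $1<d_0\le B$.

**Lemma 3.2** *(a) Suppose that $G$ is Hamiltonian, and let $W^*$ consist of the essential nodes and the edges of a Hamiltonian cycle. Every greedy ordering of $W^*$ has length at most $\gamma B$, for an absolute constant $\gamma$.*

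*(b) Suppose that covering $G$ requires at least $\varepsilon_0N$ disjoint paths, and let a set $W$ of nodes omit at most $\varepsilon_0N/8$ essential nodes. Every greedy ordering of $W$ has length at least $\varepsilon_0kB/32$.*

**Proof:** A ladder has $D$-diameter less than $2^k$, so the walk exhausts its available nodes before leaving it. Consider a ladder with no node omitted. If it is entered at the long entrance, the ranks force the sequence $a,b,b',a'$ in each cell and the long order among cells. If it is entered at the short entrance, they force $b,a,a',b'$ and the short order.

(a) Once the walk reaches a graph node, it follows the cycle through all graph nodes of $W^*$. Hence all ladders but at most two are entered from another ladder. These are entered at the short entrance, and each has $D$-length less than $2^{k+1}$.

Each exceptional ladder has $O(2^k)$ nodes and a spanning tree of weight $O(2^k)$. By Lemma 2.1 it contributes $O(k2^k)=O(B)$. At most $3N$ steps have $D=2^k$. Finally, there are at most $2B$ steps, and each exceeds its $D$-length by less than 2.

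(b) Divide the visits to graph nodes into maximal runs of consecutive, incident nodes. The vertices of a run form a path of $G$, possibly empty. Together with the omitted vertices these paths cover $G$, so there are at least $7\varepsilon_0N/8$ runs.

At the end of a run, the walk enters a ladder if one is still available. If this happens after every run, at least $7\varepsilon_0N/8$ ladders are entered from graph nodes. Otherwise all ladders are exhausted before the last graph node is visited. In that case every exit from a ladder leads to a graph node, since these pairs have rank at most 3. Then all ladders meeting $W$, except possibly the first, are entered from graph nodes.

In both cases, at least $7\varepsilon_0N/8-1$ ladders are entered from graph nodes. At least $3\varepsilon_0N/4-1\ge\varepsilon_0N/2$ of them have no node omitted, and these are entered at the long entrance. By Lemma 3.1, the length is at least $\varepsilon_0Nk2^k/4\ge\varepsilon_0kB/32$. Q.E.D.

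It remains to prevent the planner from omitting many essential nodes. To this end we replicate these nodes and nest the base space inside itself.

**Proof of Theorem 3.2:** Fix a depth $J\ge1$. The sites are words of two kinds.

- An *optional* site is a word of at most $J$ nodes whose last letter is an edge node and whose other letters are essential. Let $M-1$ be the number of these sites.
- A *twin* is a word of $J$ essential nodes followed by an index in $\{1,\dots,M\}$.

If two words first differ at position $j\le J$, with letters $x$ and $y$, their distance is $B^{1-j}d_0(x,y)$. Twins that differ only in their index are at distance $B^{-J}/M$. Put $r+1=MB^J$.

For a word $u$ of $j$ essential nodes, the sites beginning with $u$ form a *box* of depth $j$. Each site of a box is strictly closer to every site inside it than to any site outside. The distance is a metric: at the first position where three words do not all agree, either the triangle inequality of that level applies, or the triangle is isosceles with a shorter base.

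A greedy ordering of any set $W$ of sites visits each box consecutively. In a box $u$ of depth $j<J$, it induces a greedy ordering of

$$W_u=\{x:\text{ some site of }W\text{ begins with }ux\}.$$

Its length is the sum of the $d_0$-lengths of these orderings, each multiplied by $B^{-j}$, plus at most 1 for the steps inside boxes of depth $J$.

Suppose that $G$ is Hamiltonian. Open the optional sites ending in an edge of a fixed Hamiltonian cycle, and complete the set with twins until it has $r+1$ centers. Fewer than $M$ twins stay closed, so $W_u=W^*$ in every box. There are $B^j$ boxes of depth $j$, and a first leg is at most $B$. By Lemma 3.2(a), the instance is good with $R=(\gamma+2)JB$.

Suppose now that covering $G$ requires at least $\varepsilon_0N$ paths. Take any set of centers, and let $W$ be a nonempty initial part of any greedy route. The route orders $W$ greedily. Let $f_j$ be the fraction of the boxes of depth $j$ that meet $W$, so that $1=f_0\ge\dots\ge f_J$. Put

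$$\sigma=\frac{\varepsilon_0N}{8B}\ge\frac{\varepsilon_0}{2^{k+6}}.$$

Over the boxes of depth $j<J$ that meet $W$, the sets $W_u$ omit $(f_j-f_{j+1})B^{j+1}$ essential nodes in total. At most $(f_j-f_{j+1})B^j/\sigma$ of these boxes omit more than $\sigma B$. Lemma 3.2(b) applies to the others, so the length is at least

$$\frac{\varepsilon_0kB}{32}\sum_{j=0}^{J-1}\Big(f_j-\frac{f_j-f_{j+1}}{\sigma}\Big)\ \ge\ \frac{\varepsilon_0kB}{32}\Big(Jf_J-\frac{1-f_J}{\sigma}\Big).\tag{3}$$

Counting sites also gives

$$|W|\le f_JB^JM+M-1.\tag{4}$$

For (i), take $J=1$ and $k=\lceil\log_2N\rceil$. The instance has polynomial size, so $k=\Omega(\log r)$. If $|W|=r+1$, then (4) forces $f_J=1$, and (3) is $\Omega(kR)$.

For (ii), let $k$ be a constant and take $J=\lceil2^{k+8}/(\varepsilon_0\lambda)\rceil\ge4/(\lambda\sigma)$. The size is again polynomial. If $|W|=m'$, then (4) gives $f_J\ge\lambda-B^{-J}\ge\lambda/2$. Hence (3) is at least $\varepsilon_0\lambda kJB/128$, which exceeds $\rho R$ for a large enough constant $k$. Q.E.D.

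Both cases of Theorem 3.2 bound the cost of every customer, so the theorem applies to both objectives. It also holds for every budget $p\ge r+1$.

## 4 Exactly $p$ centers: The center objective

We keep $q=1$ and require $|Q|=p$, as in [1]. The surplus centers may now fill the gaps on which Theorem 3.1 relies.

**Theorem 4.1** *The center problem with $r$ failures and exactly $p$ centers has a polynomial-time $(r+4)$-approximation.*

**Proof:** Let $R$ be the optimum. Every site $x$ is the first of $m$ distinct sites on a path of length at most $R$. Let $a,b$ be consecutive sites of this path with its midpoint between them. Let $t$ be the length before $a$, and $t'$ the length after $b$. The balls of radii $t$ and $t'$ around $a$ and $b$ cover the sites of the path. Their union has diameter at most

$$\max\{2t,\ 2t',\ t+d(a,b)+t'\}\le R.$$

By enumerating the unions of two balls, we can thus find for every $x$ a set $P_x\ni x$ of $m$ sites with diameter at most $R$.

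Choose a set $S$ of $\lfloor p/m\rfloor$ sites by farthest-first traversal [13]. Every site is within $2R$ of $S$. Otherwise there would be $\lfloor p/m\rfloor+1$ disjoint balls of radius $R$, each holding $m$ optimal centers.

Open $P_s$ for all $s\in S$. While fewer than $p$ centers are open, choose a closed site $x$ and open the sites of $P_x$, stopping as soon as there are $p$ centers. Let $Y$ be the set newly opened in the last such round, if there is one.

Every first leg is at most $2R$. Before each of the other $r$ legs, fewer than $m$ centers have been visited. A center outside $Y$ belongs to a fully open set $P_x$, so the leg leaving it is at most $R$. The same bound holds at a center of $Y$, unless all of $Y$ has been visited. This exception occurs at most once. That leg is at most $3R$, because an entire set $P_s$ with $s\in S$ lies within this distance. The total is at most $2R+(r-1)R+3R$. Q.E.D.

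**Theorem 4.2** *For every fixed $r\ge3$, approximating this problem within any constant smaller than $r/2$ is NP-hard.*

**Proof:** It is NP-complete to decide whether a graph $G=(V,E)$ with $N$ vertices and maximum degree 3 has an independent set of size $h$ [11]. Put

$$\Delta=12(r+1)^2+3,\qquad M=rN^2\Delta^{r-1}+1,\qquad p=hM+r+1.$$

The sites are the *copies* $(v,i)$, for $v\in V$ and *layers* $i=1,\dots,M$, and a set $Z$ of $r+1$ further sites. Copies $(u,i)$ and $(v,j)$ are *neighbors* if $uv\in E$.

Apply Lemma 2.2 with $D=0$ inside $Z$ and $D=1$ for all other pairs. Neighbors have rank $|i-j|$, pairs meeting $Z$ have rank $M$, and the remaining pairs have rank $M+1$.

If $G$ has an independent set of size $h$, open $Z$ and all copies of its vertices. Every customer reaches $Z$ within two legs, and her cost is at most $2+2\eta m$.

Suppose that there is no such set, and let $|Q|=p$. We show that some customer has cost at least $r$, which proves the theorem for small $\eta$.

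Call an open copy a *start* if it has an open neighbor in its own layer. At least $hM$ copies are open, so at least $M/N$ layers contain $h$ or more open copies. Each of these layers contains a start.

Assume for a contradiction that every start has a greedy route of cost less than $r$, and fix one for each. Such a route meets $Z$ among its first $m$ centers. Until then it moves only between neighbors, and its first move stays in the same layer. It therefore visits copies $x_0,\dots,x_t$, with $1\le t\le r-1$, and then enters $Z$.

Let $F$ be the digraph of all the steps $x_sx_{s+1}$ of the fixed routes. A greedy step skips only visited sites, so the following holds.

$(*)$ If $xy$ is an arc of $F$, at most $r$ open neighbors of $x$ have a layer strictly nearer to that of $x$ than the layer of $y$ is.

When a route leaves $x_t$, all open neighbors of $x_t$ have been visited. Thus $x_{t-1}$ is an open copy of a vertex that has at most $r$ open copies. Call such sites *scarce*. There are at most $rN$ of them, and every start reaches one in $F$ within $r-2$ steps.

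We claim that all in-degrees of $F$ are at most $\Delta$. Fix a copy $y$ in layer $j$. At most three arcs into $y$ are first moves of routes. The tail of any other arc has an entering arc itself. Consider such tails

$$(v,i_1),\dots,(v,i_g),\qquad i_1<\dots<i_g\le j,$$

for a single vertex $v$. Let $P$ be the set of open neighbors of these copies in the layers $i_1,\dots,j-1$. Applying $(*)$ to the arc from $(v,i_1)$ to $y$ gives $|P|\le r$.

Let $r+1<s<g-r$, and take an arc from some $x$ to $(v,i_s)$. If the layer of $x$ were below $i_1$, the first $s-1>r$ tails would contradict $(*)$. If it were at least $j$, the last $g-s>r$ tails would do so. Hence $x\in P$.

By $(*)$, each $x$ has arcs to at most $2(r+1)$ copies of $v$. Therefore $g-2(r+1)\le2r(r+1)$, that is, $g\le2(r+1)^2$. The same bound holds above layer $j$, and there are at most three choices of $v$. This proves the claim.

It follows that there are at most $rN\Delta^{r-1}<M/N$ starts, a contradiction. Q.E.D.

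## 5 Exactly $p$ centers: The median objective and a phase transition

For the median objective, the quantity $\Gamma_r$ of Example 2.1 is the threshold for all $q$ and $r$.

**Theorem 5.1** *For all $q$ and $r$, the median problem with exactly $p$ centers has a polynomial-time $93\,\Gamma_r$-approximation in expectation. The guarantee holds even against the optimum with planned routes.*

**Proof:** Fix $i$ and $Q$. Write $\delta_t=\delta_t(i,Q)$ and $e_t=\delta_t-\delta_{t-1}\ge0$. Before leg $t$, some center within $\delta_t$ of $i$ is unvisited. A greedy route thus satisfies $\ell_t\le\delta_t+\sum_{s<t}\ell_s$, and induction gives $\ell_t\le\sum_{s\le t}2^{t-s}e_s$. Its cost is therefore at most

$$\Phi_i(Q)=\sum_{s=1}^mq^{s-1}\Gamma_{m-s}\,e_s=\sum_{s=1}^mq^{s-1}(1+q\Gamma_{m-s-1})\,\delta_s.$$

Conversely, every route has $L_i(t)\ge\delta_t$. By (1), its cost is at least

$$\sum_{s=1}^mq^{s-1}e_s\ge\Phi_i(Q)/\Gamma_r.$$

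The coefficients of $\delta_s$ in $\Phi_i$ are nonincreasing. We may thus apply (R2) to $\sum_iw_i\Phi_i(Q)$, with zero weights beyond position $m$. Q.E.D.

**Theorem 5.2** *There is an absolute constant $c>0$ such that the median problem with exactly $p$ centers is NP-hard to approximate within the following factors, whenever they exceed 1, even with demands in $\{0,1\}$:*

*(i) $c\,\Gamma_r$, for every fixed $q\in(0,1]$ and $r$; in particular, $c(2^{r+1}-1)$ under $r$ failures;*

*(ii) under independent failures, for fixed $q$ and $\varepsilon>0$: $c/(1-2q)$ if $q<1/2$, $n^{1-\varepsilon}$ if $q=1/2$, and $2^{n^{1-\varepsilon}}$ if $1/2<q<1$.*

**Proof:** Take a formula as in (R4), with $N$ variables and $5N/3$ clauses, and an integer $H\ge1$ to be chosen so that $r\ge H+4$. A *ray* consists of sites at positions $0,1,3,\dots,2^H-1$ on a line, and its *head* is the site at $0$. We use the following sites.

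- Each literal has a site of its own, a *home* and a ray. These objects for the two literals of a variable, together with one *gate*, form a *variable block*.
- Each clause has a home and a ray, which form a *clause block*.
- There is a further set $Z$.

Homes have demand 1, and all other sites have demand 0. Put $p=n-N$.

The *core* consists of the literals, gates, homes, heads and $Z$. Core sites are at mutual distance $D=2$, except that $D=0$ inside $Z$. Each ray is attached to the core at its head, and $D$ is extended by shortest paths. Apply Lemma 2.2 with $\eta=1/(2n)$ and these ranks:

1. a literal and its gate;
2. a literal and the head of its ray;
3. a literal and its home, or the home of a clause containing it;
4. the home and the head of a clause;
5. pairs meeting $Z$;
6. all other pairs.

A customer *escapes* if her route stays in the core until it reaches the head of a fully open ray, and this head is among her first five centers. She then runs along the entire ray. Indeed, from position $2^j-1$ the next site has $D=2^j$, while every site off the ray has $D\ge2^j+1$. Her cost is at least

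$$\sum_{j=0}^{H-1}q^{5+j}2^j=q^5\Gamma_{H-1}.$$

Suppose that the formula is satisfiable, and close the $N$ false literals. From her home, every customer enters $Z$ either directly or through a true literal and its gate. For (i), take $|Z|=r+1$. For (ii), take $|Z|=O(H)$ so large that $q^{|Z|}2^{H+1}/(1-q)\le1$. This bounds the contribution of $D$ after $Z$ is exhausted, since the $D$-diameter is $2^{H+1}$. The perturbation adds at most 1. Each of the $11N/3$ customers thus has cost at most 8.

Suppose now that every assignment violates at least a fraction $\varepsilon_1$ of the clauses. Take any $p$ centers and any greedy routes, and let $b$ customers escape. Call a variable block *regular* if it has exactly one closed site and that site is a literal. Call a clause block *regular* if it has no closed site.

A variable block with both literals open and at most one closed site has an escaping customer. If the gate is closed, each of its two customers goes through her literal to that literal's ray. If the gate is open, the ray of one literal is fully open. The customer of the opposite literal reaches that ray through her own literal, the gate and the other literal. There are thus at most $b$ blocks of this kind.

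Exactly $N$ sites are closed. Hence the number of variable blocks with two or more closed sites, plus the number of irregular clause blocks, is at most the number of variable blocks with no closed site. This is again at most $b$. Altogether at most $2b$ blocks are irregular, and they involve at most $10b$ clauses.

Set the open literal of each regular variable block to true, and assign the other variables arbitrarily. If a violated clause involves only regular blocks, its three literals are closed and its customer escapes. Therefore $11b\ge5\varepsilon_1N/3$.

The ratio between the two cases is thus $\Omega(q^5\Gamma_{H-1})$, with an absolute implied constant.

For (i), we may assume $\Gamma_r\ge62$ by taking $c$ small, and then $r\ge5$. With $H=r-4$,

$$q^5\Gamma_{H-1}=(\Gamma_r-\Gamma_4)/32\ge\Gamma_r/64.$$

For (ii), take $H=N^a$ with a fixed integer $a>1/\varepsilon$. Then $r=p-1\ge H+4$ and $n=O(N^{a+1})$, and all distances have polynomial encoding length. If $q<1/2$, we may assume $q\ge1/4$ by taking $c$ small, and $\Gamma_{H-1}$ tends to $1/(1-2q)$. If $q=1/2$, then $\Gamma_{H-1}=H$. If $q>1/2$, then $\Gamma_{H-1}\ge(2q)^{H-1}$. Since $H/n^{1-\varepsilon}\to\infty$, all three bounds follow. Q.E.D.

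For $q<1/2$ we have $\Gamma_r\le1/(1-2q)$. Theorems 5.1 and 5.2 therefore place the transition exactly at $q=1/2$.

## 6 Planned routes under independent failures

The transition disappears when the planner prescribes the routes.

**Theorem 6.1** *Consider the median problem with exactly $p$ centers, independent failures of common probability $q\in(0,1)$, and planned routes. It has a polynomial-time approximation algorithm whose expected factor is an absolute constant.*

The algorithm solves a problem with announced failures, and then replaces each chosen site by a group of centers that is cheap to search. For a group $P$ of sites spanned by a tree of weight $\tau(P)$, put

$$h(i,P)=d(i,P)+\tau(P).$$

Every site of $P$ is within $h(i,P)$ of $i$. There is a round trip from $i$ through all of $P$ of length at most $2h(i,P)$.

Given an integer $g$, to *peel* a set $X$ means to remove groups of $g$ sites until fewer than $g$ remain. Each group is found by (R1) among the remaining sites. This is a version, with trees in place of balls, of the quorum clustering of [7].

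**Lemma 6.1** *If a path of length $L$ from $i$ visits $kg$ distinct sites of $X$, then peeling $X$ produces $k$ groups with $h(i,P)\le3L$.*

**Proof:** As long as fewer than $k$ removed groups meet these sites, at least $g$ of the sites remain. They lie on a path of length at most $L$, so the next group has $\tau(P)\le2L$. The first $k$ groups that meet these sites also have $d(i,P)\le L$. Q.E.D.

**Proof of Theorem 6.1:** For $q\le1/3$, apply Theorem 5.1 with $\Gamma_r\le3$. Otherwise let $g$ be the least positive integer with $\theta=q^g\le1/2$. Then $\theta>1/6$. Put $K=\lfloor p/g\rfloor$. If $K=0$, the first two steps below are empty.

Let $Q^*$, $L_i(\cdot)$ and $C_i$ refer to an optimal planned solution, of value OPT. Comparing the coefficients of each leg gives

$$\sum_{k=1}^K\theta^kL_i(kg)\le2C_i,\qquad \theta^{K+1}L_i(p)\le C_i.\tag{5}$$

*Choice of sites.* Peel $Q^*$ and take one site from each group. By Lemma 6.1, these $K$ sites form a set $S^*$ with $\delta_k(i,S^*)\le3L_i(kg)$ for all $i$ and $k\le K$. Hence (R2) and (5) provide a set $S$ of $K$ sites such that, in expectation,

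$$\sum_iw_i\sum_{k=1}^K\theta^k\delta_k(i,S)\le558\,\mathrm{OPT}.\tag{6}$$

*Choice of groups.* Peel $A$, which gives at least $K$ groups. Repeatedly match an unmatched $s\in S$ and an unmatched group $P$ that minimize $h(s,P)$. Open the $K$ matched groups. We claim that, for every $i$ and $k\le K$, at least $k$ open groups satisfy

$$h(i,P)\le2\delta_k(i,S)+3L_i(kg).\tag{7}$$

Lemma 6.1 gives $k$ groups with $h(i,P)\le3L_i(kg)$. If all are open, the claim holds. Otherwise one of them, say $P'$, is never matched. Each of the $k$ sites $s\in S$ closest to $i$ is then matched to a group $P$ with

$$h(s,P)\le h(s,P')\le\delta_k(i,S)+3L_i(kg).$$

These $k$ groups are distinct and satisfy (7).

*The remaining centers.* For each $z\in A$, use (R1) to find a tree on $p$ sites containing $z$, of weight $\tau_z$. Choose $z$ to minimize $\sum_iw_i(d(i,z)+\tau_z)$. Every $z\in Q^*$ has $d(i,z)\le L_i(p)$ and $\tau_z\le2L_i(p)$ for all $i$. The chosen $z$ therefore satisfies

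$$\sum_iw_i\big(d(i,z)+\tau_z\big)\le3\sum_iw_iL_i(p).\tag{8}$$

Its tree has at least $p-Kg$ closed sites, and we open that many.

*The routes.* Customer $i$ makes round trips through the open groups by nondecreasing $h(i,P)$, and then through the remaining centers. Shortcutting the returns to $i$ cannot increase (1). She begins the $k$-th trip with probability $\theta^{k-1}\le6\theta^k$. By (7), her cost is at most

$$12\sum_{k=1}^K\theta^k\big(2\delta_k(i,S)+3L_i(kg)\big)+12\,\theta^{K+1}\big(d(i,z)+\tau_z\big).$$

Summing with weights $w_i$ and using (5), (6) and (8) gives $O(\mathrm{OPT})$. Q.E.D.

## 7 Conclusions

With many failures, the nearest-backup rule governs how well centers can be located in polynomial time. With exactly $p$ centers, the threshold is linear in the number of failures for the center objective and exponential for the median. Leaving centers unopened makes both logarithmic. Under independent failures with a common probability, constant factors for the median become NP-hard at $q=1/2$. In every one of these models, giving each customer a fixed list of centers restores a constant factor, with no information on which centers have failed.

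Several questions remain. The reductions use general metrics, and the thresholds in the Euclidean plane may be smaller. Theorem 3.2 leaves open whether, with at most $p$ centers, an absolute constant factor can be reached in polynomial time for each fixed $r$. Finally, the leading constant for the center problem with exactly $p$ centers lies between $1/2$ and $1$, and its value is not determined here.
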